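# Subquadratic convergence orders of Newton's method for integral functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which orders of convergence Newton's method actually attains on the equation $\int_a^b[h(s)+x^TB(s)]_+B(s)\,ds=d$. For option price interpolation, Qi, Shapiro and Ling proved that the order is at least $4/3$. We show that, over all such problems with strictly convex data and no knot at an inflection point of the lognormal prior, the R-orders below $2$ are exactly $4/3$ and the numbers in $[3/2,2)$. One problem with nine strikes has every order in $[3/2,2]$, for different starting points. For each rational $\theta\in(0,1)$, the order $2(3/4)^\theta$ occurs for suitable data on an open set of starting points. We also classify the subquadratic orders for roots of any bounded multiplicity, under nonsingularity and positivity assumptions, and find the sharp worst-case order in $L^2$ spectral estimation.

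**Keywords:** Integral function – Semismooth Newton method – Order of convergence – Option price problem – Spectral estimation

## 1. Introduction

Let $h:[a,b]\to\mathbb R$ and $B:[a,b]\to\mathbb R^n$ be continuous, and put $g(x,s):=h(s)+x^TB(s)$. The equation

$$F(x):=\int_a^b[g(x,s)]_+B(s)\,ds=d \tag{1.1}$$

is the dual optimality condition for finding the nonnegative function with moments $d$ that is nearest to $h$ in $L^2$. The generalized Newton method for (1.1) is

$$M(x^k)(x^{k+1}-x^k)=d-F(x^k),\qquad M(x):=\int_{g(x,s)>0}B(s)B(s)^T\,ds. \tag{1.2}$$

Irvine, Marin and Smith [5] introduced this method for convex interpolation, and Dontchev, Qi and Qi [3],[4] proved its superlinear and quadratic convergence there. Wang, Yin and Qi [11] applied it to option prices, where $h$ is a lognormal density.

Qi, Shapiro and Ling [8] related the rate to the roots of $g(x^*,\cdot)$ at the solution $x^*$. If their multiplicities are at most $m$, then $F$ is $\frac1m$-order semismooth, and the order of convergence is at least $1+\frac1m$ by [9]. For option prices this gives the lower bounds $2$, $\frac32$ and $\frac43$. Yin, Ling and Qi obtained the lower bound $1+\frac1{2N}$ for spectral estimation of degree $N$ [12], and studied further problems of the form (1.1) in [13].

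These bounds rest on estimates for a single step, and Ralph's example in [8] shows that a double root can destroy strong semismoothness. However, a slow step may leave an error for which the next step is fast. The aim of this paper is to find the orders attained by whole sequences, a question we have not seen asked. A sequence $x^k\to x^*$ has *order* $\rho$ if

$$\lim_{k\to\infty}\big|\log\|x^k-x^*\|\big|^{1/k}=\rho .$$

This is the exact R-order [1]. The lower limit is the *lower order*, and a terminating sequence has order $\infty$.

For option prices, assume that the data are strictly convex and that $g(x^*,\cdot)$ does not vanish at a knot which is an inflection point of $h$. We prove that the set of orders below $2$, taken over all such problems and all starting points, is

$$\{4/3\}\cup[3/2,\,2).$$

The order $4/3$ is typical whenever there is a triple root, so the bound of [8] is sharp. The whole interval comes from one problem with two double roots, in which steps of exponent $3/2$ and $2$ follow any prescribed pattern. We do not claim that the starting points for a given pattern have positive measure. But a dense set of orders is attained on open sets of starting points, for suitable data. One double root already gives $\sqrt3,\ \sqrt[3]6,\ \sqrt[4]{12},\dots$ in this way. These results also hold for the damped method of [8]. Orders above $2$ are not classified here.

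The closest phenomenon known to us is in complex dynamics. Dinh, Dujardin and Sibony [2] and Vigny [10] found polynomial maps of $\mathbb C^2$ whose escape rates fill an interval, each rate being a geometric mean along an itinerary. Our orders arise as geometric means in the same way. The difficulty is to find such dynamics in (1.2) when the prior and the type of basis are prescribed. To produce itineraries we use the path-stretching argument for topological horseshoes [6],[7].

Section 2 computes the error of one step. Section 3 treats roots of odd multiplicity, and Sections 4 and 5 treat roots of even multiplicity. Section 6 applies the results to option pricing and to spectral estimation, where the sharp order is $1+\frac1{2N-1}$ for $N\ge2$.

## 2. The error of a Newton step

Let $x^*$ solve (1.1). Put $u:=g(x^*,\cdot)$ and $M_*:=M(x^*)$, and let $Z$ be the set of roots of $u$. For $v\in\mathbb R^n$ write $v(s):=v^TB(s)$. We assume the following throughout Sections 2–5.

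(A1) For all $x$ near $x^*$ the function $g(x,\cdot)$ has finitely many roots, and $Z\subset(a,b)$.

(A2) $M_*$ is positive definite, and some $\eta\in\mathbb R^n$ satisfies $\eta(z)>0$ for all $z\in Z$.

By (A1) and dominated convergence, $M$ is continuous near $x^*$ and is the Jacobian of $F$ there. Hence the errors $\xi^k:=x^k-x^*$ satisfy $\xi^{k+1}=T(\xi^k)$, where $T$ is continuous near $0$ and $T(\xi)=o(\|\xi\|)$. A *Newton sequence* is a sequence generated by (1.2) that converges to $x^*$.

We write $\asymp$ when each side is at most a constant times the other. Suppose that $0\ne\xi^k\to0$ and $\|\xi^{k+1}\|\asymp\|\xi^k\|^{q_k}$ with $q_k\in[1,2]$. Then $\log\|\xi^{k+1}\|/\log\|\xi^k\|=q_k+o(1)$, and so

$$\big|\log\|\xi^k\|\big|^{1/k}=(q_0\cdots q_{k-1})^{1/k}+o(1). \tag{2.1}$$

If only $\|\xi^{k+1}\|=O(\|\xi^k\|^{q_k})$ is known, (2.1) holds with $\ge$.

Let $S(\xi)$ be the set of $s$ at which exactly one of $u(s)$ and $u(s)+\xi(s)$ is positive. Up to a null set, this is the set $\Omega_2$ of [8]. Fix disjoint neighborhoods $I_z$ of the roots, and put

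$$w_z(\xi):=\int_{S(\xi)\cap I_z}|u(s)|\,ds,\qquad W(\xi):=\sum_{z\in Z}w_z(\xi),\qquad V_z:=M_*^{-1}B(z).$$

Note that $V_z(z)>0$ by (A2).

**Lemma 1.** *As $\xi\to0$,*

$$T(\xi)=\sum_{z\in Z}w_z(\xi)V_z+o(W(\xi)),\qquad \|T(\xi)\|\asymp W(\xi).$$

*Proof.* For $x=x^*+\xi$ we have

$$M(x)T(\xi)=M(x)\xi-F(x)+F(x^*)=\int_{u>0}uB\,ds-\int_{u+\xi>0}uB\,ds=\int_{S(\xi)}|u|B\,ds. \tag{2.2}$$

On $S(\xi)$ we have $|u(s)|\le|\xi(s)|\le C\|\xi\|$, so $S(\xi)$ shrinks to $Z$ as $\xi\to0$. The expansion follows from the continuity of $B$ and $M$. The second assertion follows because $\eta^TM_*\sum w_zV_z=\sum w_z\eta(z)\asymp W$. □

A root $z$ has *multiplicity* $m$ if $u(s)=\alpha_z(s-z)^m+o(|s-z|^m)$ with $\alpha_z\ne0$. In that case put $c_z:=|\alpha_z|^{-1/m}/(m+1)$ and

$$\omega_z(v):=\begin{cases}c_z|v(z)|^{1+1/m},& m\text{ odd},\\[2pt] 2c_z\,[-\operatorname{sgn}(\alpha_z)v(z)]_+^{1+1/m},& m\text{ even}.\end{cases}$$

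To cover roots at corners of $u$, we say that $z$ has *growth exponent* $m$ if $|u(s)|\ge c|s-z|^m$ near $z$ for some $c>0$. Every root of multiplicity at most $m$ has this property.

**Lemma 2.** (i) *If $z$ has growth exponent $m$, then $w_z(\xi)=O(\|\xi\|^{1+1/m})$.*

(ii) *If $z$ has multiplicity $m$, then $w_z(\xi)=\omega_z(\xi)+o(\|\xi\|^{1+1/m})$.*

(iii) *If $z$ has even multiplicity and $\delta>0$, then $w_z(\xi)=0$ for all small $\xi$ with $\alpha_z\xi(z)\ge\delta\|\xi\|$.*

*Proof.* On $S(\xi)\cap I_z$ we have $|u|=O(\|\xi\|)$, and hence $|s-z|=O(\|\xi\|^{1/m})$. This gives (i), which is the estimate behind [8, Theorem 3].

For (ii), by compactness it suffices to consider sequences with $\epsilon:=\|\xi\|\to0$ and $\xi/\epsilon\to v$. Substitute $s=z+\epsilon^{1/m}\sigma$. On the domain of integration both $\sigma$ and $u/\epsilon$ are bounded. Pointwise, $u/\epsilon\to\alpha_z\sigma^m$ and $\xi(s)/\epsilon\to v(z)$. By dominated convergence, $\epsilon^{-1-1/m}w_z(\xi)$ tends to the integral of $|\alpha_z\sigma^m|$ over the set where $\alpha_z\sigma^m$ and $\alpha_z\sigma^m+v(z)$ have opposite signs. This integral equals $\omega_z(v)$.

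In (iii), for $\xi\neq0$, both $u(s)$ and $\xi(s)$ have the sign of $\alpha_z$ on a punctured neighborhood of $z$ that depends only on $\delta$. This neighborhood does not meet $S(\xi)$. □

Thus a root of odd multiplicity responds to errors of either sign, while a root of even multiplicity responds to one sign only.

## 3. Roots of odd multiplicity

When the highest multiplicity is odd, slow steps reproduce themselves. This leaves a gap in the set of orders.

**Theorem 1.** *Let $m\ge3$ be odd, and suppose that each root of $u$ has multiplicity $m$ or growth exponent $m-1$. Put $q:=1+\frac1m$ and $q':=1+\frac1{m-1}$. Then every Newton sequence satisfies one of the following:*

(a) *$\xi^k\neq0$ for all $k$, and $\|\xi^{k+1}\|\asymp\|\xi^k\|^{q}$;*

(b) *$\|\xi^{k+1}\|=O(\|\xi^k\|^{q'})$.*

*Case* (a) *occurs if and only if some root has multiplicity $m$. The starting points leading to* (a) *then have Lebesgue density one at $x^*$.*

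*Proof.* Let $Z_m$ be the set of roots of multiplicity $m$. If it is empty, Lemmas 1 and 2(i) give (b). Otherwise put

$$E:=\operatorname{span}\{V_z:z\in Z_m\},\qquad C_\delta:=\Big\{v\neq0:\max_{z\in Z_m}|v(z)|\ge\delta\|v\|\Big\}.$$

If $v=\sum_{Z_m}t_zV_z$ vanishes on $Z_m$, then $v^TM_*v=\sum t_zv(z)=0$, so $v=0$. Hence $E\setminus\{0\}\subset C_{2\delta_0}$ for some $\delta_0>0$. By Lemmas 1 and 2(i),

$$\operatorname{dist}(T(\xi),E)\le C\|\xi\|^{q'}+o(\|T(\xi)\|). \tag{3.1}$$

So there is a constant $A$ such that, for small $\xi$,

$$\|T(\xi)\|>A\|\xi\|^{q'}\quad\Longrightarrow\quad T(\xi)\in C_{\delta_0}. \tag{3.2}$$

For each $\delta>0$, Lemmas 1 and 2 also give

$$\|T(\xi)\|\asymp\|\xi\|^q\quad\text{for small }\xi\in C_\delta. \tag{3.3}$$

Since $q<q'$, it follows that $T$ maps the small vectors of $C_\delta$ into $C_{\delta_0}$.

If (b) fails, the inequality in (3.2) holds for infinitely many $\xi^k$. The errors then enter $C_{\delta_0}$ and stay there, and (3.3) gives (a). Likewise, every sufficiently small $\xi^0\in C_\delta$ leads to (a). As $\delta\downarrow0$ the cones $C_\delta$ exhaust the complement of a proper subspace, which proves the density statement. □

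## 4. Roots of even multiplicity

In this section and the next, $m$ is even, $q:=1+\frac1m$, and every root has multiplicity $1$ or $m$. Define

$$\Phi(v):=\sum_{z\text{ multiple}}\omega_z(v)V_z,\qquad \Psi(v):=\sum_{z\text{ simple}}c_z\,v(z)^2V_z .$$

Call $v$ *slow* if $\alpha_zv(z)<0$ for some multiple root $z$. Then $\Phi(v)\ne0$ by (A2), and we put $H(v):=\Phi(v)$ and $p(v):=q$.

Call $v$ *fast* if $\alpha_zv(z)>0$ for all multiple roots $z$ and $\Psi(v)\ne0$. Then we put $H(v):=\Psi(v)$ and $p(v):=2$.

The slow vectors and the fast vectors form disjoint open cones, and $H$ is continuous on each. By Lemmas 1 and 2,

$$\epsilon^{-p(v)}T(\epsilon v)\to H(v)\ne0\qquad(\epsilon\downarrow0), \tag{4.1}$$

uniformly on compact subsets of either cone.

For a multiple root $z$, define $v^1:=V_z$ and $v^{i+1}:=H(v^i)$ for as long as possible. We say that $z$ generates an *$(r,l)$-cycle* if each of $v^1,\dots,v^r$ is slow or fast, exactly $l$ of them are slow, and

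$$\alpha_zv^r(z)<0,\qquad \alpha_yv^r(y)>0\ \text{ for all other multiple roots }y. \tag{4.2}$$

An order is *stable* if it is attained from every sufficiently small nonzero $\xi^0$ in some nonempty open cone.

**Lemma 3.** *If $z$ generates an $(r,l)$-cycle, then $2(q/2)^{l/r}$ is a stable order, with a cone containing $V_z$.*

*Proof.* Let $\mathcal N$ be a compact neighborhood of $V_z/\|V_z\|$ in the unit sphere. Take it so small that, for $v\in\mathcal N$ and $i\le r$, the iterate $H^{i-1}(v)$ is of the same kind as $v^i$, and $H^{r-1}(v)$ satisfies (4.2). Then $H^r(v)$ is a positive multiple of $V_z$.

Applying (4.1) $r$ times shows that the direction of $T^r(\epsilon v)$ tends to that of $V_z$, uniformly in $v\in\mathcal N$. So $T^r$ maps the small vectors of the cone over $\mathcal N$ into this cone. The exponents $p(v^1),\dots,p(v^r)$ therefore repeat forever, with uniform constants, and (2.1) gives the order. □

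For a single multiple root, the cycle accounts for all sequences that are not quadratic.

**Theorem 2.** *Suppose that $z$ is the only multiple root.*

(i) *If $v^1,\dots,v^{r-1}$ are fast and $v^r$ is slow, then every Newton sequence either converges Q-quadratically or has order $2(q/2)^{1/r}$. The latter order is stable.*

(ii) *If all $v^i$ are fast, then every Newton sequence has lower order at least $2$.*

*Proof.* By Lemmas 1 and 2,

$$T(\xi)=w_z(\xi)V_z+O(\|\xi\|^2)+o(\|T(\xi)\|),\qquad w_z(\xi)\ge0 .$$

Hence, for each open cone containing $V_z$, there is a constant $A$ such that $T(\xi)$ lies in the cone whenever $\xi$ is small and $\|T(\xi)\|>A\|\xi\|^2$.

In (i), $z$ generates an $(r,1)$-cycle. A sequence that is not Q-quadratic enters the cone of Lemma 3 at arbitrarily late times, so it has the stated order.

In (ii), fix $N$. By (4.1) we can choose the cone so that $N$ quadratic steps follow from each of its small vectors. Thus at most one of any $N+1$ consecutive late steps violates a fixed quadratic bound. That step has exponent at least $q$. By (2.1) the lower order is at least $(2^Nq)^{1/(N+1)}$. Let $N\to\infty$. □

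*Remark.* If $\alpha_z<0$, then (i) holds with $r=1$. Theorem 2 does not cover the borderline case in which some $v^i$ is neither slow nor fast.

## 5. The case of two multiple roots

Let $[a,b]=[0,8]$, $n=7$ and $B_i(s)=[1-|s-i|]_+$, so that $v(i)=v_i$. Put $\beta:=10^{-7}$. Consider a family of problems as in Section 4, indexed by $\Delta\downarrow0$. We say that it has *type* $\lambda>0$ if the following hold.

(B1) The sets $\{u>0\}$ converge in measure to $[0,1]\cup[2,8]$.

(B2) There are exactly two multiple roots, $z_-\to2$ and $z_+\to3$. They satisfy $\alpha_{z_-}<0<\alpha_{z_+}$ and $c_{z_+}/c_{z_-}\to\lambda(780/209)^q/209$.

(B3) The measures that place mass $c_z$ at each simple root $z$ converge weakly to a measure with mass $c$ at $2$ and mass $c\beta$ at $7$, and no other mass, for some $c>0$.

We first compute the limits of $\Phi$ and $\Psi$. By (B1), $M_*\to M_0:=\operatorname{diag}(\frac13,\frac16A)$, where $A$ is tridiagonal with diagonal $(2,4,4,4,4,4)$ and off-diagonal entries $1$. Put

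$$\begin{aligned}P&:=(0,780,-209,56,-15,4,-1)^T,\\ Q&:=\tfrac1{209}(0,-209,418,-112,30,-8,2)^T,\\ R&:=(0,-1,2,-7,26,-97,362)^T.\end{aligned}$$

Multiplication by $M_0$ shows that $P$, $209Q$ and $R$ are columns $2$, $3$ and $7$ of $\frac{1351}6M_0^{-1}$. So, after division by positive constants, $\Phi$ and $\Psi$ converge locally uniformly to

$$\Phi_0(v):=[v_2]_+^qP+\lambda\Big(\frac{780}{209}\Big)^q[-v_3]_+^qQ,\qquad \Psi_0(v):=v_2^2P+\beta v_7^2R .$$

For an interval $I$ let

$$K(I):=\{P+tX+\zeta:\ t\in I,\ X\in\{Q,R\},\ \zeta_2=\zeta_3=0,\ \|\zeta\|\le1\}.$$

A vector of this form has $v_2=780-t$ and $v_3=2t-209$. Hence the functions

$$\ell(v):=\frac{2v_2+v_3}{1351},\qquad t(v):=\frac{209v_2+780v_3}{2v_2+v_3}$$

take the values $1$ and $t$ at it. We use the intervals

$$J:=[1,1000],\qquad J_q:=[1,200],\qquad J_2:=[780+10^{-5},\,1000].$$

On $K([0,200])$ we have $v_2>0$, so these vectors are slow for small $\Delta$. Here $\Phi_0(v)$ is a positive multiple of $P+\varphi(t(v))Q$, where

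$$\varphi(t):=\lambda\left(\frac{[1-2t/209]_+}{1-t/780}\right)^q,\qquad \varphi(0)=\lambda,\quad\varphi(1)>0.98\lambda,\quad\varphi(200)=0. \tag{5.1}$$

On $K(J_2)$ we have $v_2<0<v_3$ and $\Psi_0(v)\neq0$, so these vectors are fast for small $\Delta$. Here $\Psi_0(v)$ is a positive multiple of $P+\psi(v)R$, where $\psi(v):=\beta(v_7/v_2)^2$. Since $5\le v_7\le362000$ on $K(J_2)$,

$$\psi(v)>1000\ \text{ if }t(v)=780+10^{-5},\qquad \psi(v)<1\ \text{ if }t(v)=1000. \tag{5.2}$$

**Theorem 3.** *Consider a family of type $2000$, and fix a sufficiently small $\Delta$. For every sequence $q_0,q_1,\dots$ in $\{q,2\}$ there is a nonterminating Newton sequence with*

$$\|\xi^{k+1}\|\asymp\|\xi^k\|^{q_k}.$$

*The starting points of such sequences have Hausdorff dimension at least $6$ in every neighborhood of $x^*$. In particular, every $\rho\in[q,2]$ is the order of a Newton sequence.*

*Proof.* Put $G_\epsilon(v):=T(\epsilon v)/\ell(T(\epsilon v))$. Let first $\epsilon\to0$ and then $\Delta\to0$. By (4.1), the denominator becomes positive, and $G_\epsilon(v)$ tends uniformly to $P+\varphi(t(v))Q$ on $K(J_q)$ and to $P+\psi(v)R$ on $K(J_2)$.

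For either choice of $X$, any $v'$ with $\ell(v')=1$ can be written as $P+t(v')X+\zeta$ with $\zeta_2=\zeta_3=0$. The vector $\zeta$ is an affine function of $v'$ that vanishes on $P+\mathbb RX$.

Consequently, for each small $\Delta$ there is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$, $p\in\{q,2\}$ and $v\in K(J_p)$:

(a) $\|T(\epsilon v)\|\asymp\|\epsilon v\|^p$ and $0<\ell(T(\epsilon v))\le\epsilon/2$;

(b) $G_\epsilon(v)\in K(\mathbb R)$;

(c) $t(G_\epsilon(v))>1000$ if $t(v)=\min J_p$, and $t(G_\epsilon(v))<1$ if $t(v)=\max J_p$.

Property (c) comes from (5.1) and (5.2).

Call a continuous path in $\{\epsilon v:0<\epsilon\le\epsilon_0,\ v\in K(J)\}$ a *crossing* if $t(\cdot)$ takes both values $1$ and $1000$ on it. Given a crossing and $p\in\{q,2\}$, choose a closed subpath on which the range of $t$ is exactly $J_p$. By (c) and the intermediate value theorem, it has a closed subpath on which the range of $t\circ T$ is exactly $J$. By (a) and (b), $T$ maps this last subpath to a crossing.

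Start from any crossing and apply this with $p=q_0,q_1,\dots$ in turn. We obtain nested compact parameter intervals of the first crossing. A common point gives a vector $\xi^0$ such that $\xi^k/\ell(\xi^k)\in K(J_{q_k})$ for all $k$. By (a), $\xi^k\to0$ and the required estimates hold.

Thus the required initial errors meet every crossing. In particular they meet each segment $\{\epsilon(P+tQ+\zeta):t\in J\}$, with $\epsilon$ as small as we wish and $\zeta$ as in the definition of $K$. Their projection along $Q$ therefore has interior points in a space of dimension six. Projections do not increase Hausdorff dimension.

Finally, if $q$ has frequency $\theta\in[0,1]$ in the sequence $(q_k)$, then the order is $2(q/2)^\theta$ by (2.1). □

By varying $\lambda$ instead of the starting point, we obtain stable orders.

**Theorem 4.** *For every rational $\theta\in(0,1)$ there is $\lambda\in J_2$ such that, in any family of type $\lambda$, the order $2(q/2)^\theta$ is stable for all small $\Delta$.*

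*Proof.* Write $\theta=l/(j+l)$ with $j\ge1$ and $l\ge2$. Start at $P$, which is the limiting direction of $V_{z_-}$. Apply $\Phi_0$ once, then $\Psi_0$ $j$ times, and then $\Phi_0$ $l-2$ times, normalizing each result by $\ell$. This gives vectors $P+t_iX_i$, $1\le i\le j+l-1$, where $X_i\in\{Q,R\}$ and $t_1=\lambda$. We claim that $\lambda$ can be chosen so that

$$t_1,\dots,t_j\in J_2,\qquad t_{j+1},\dots,t_{j+l-1}\in J_q,\qquad t_{j+l-1}=200. \tag{5.3}$$

We construct nested compact intervals $\Lambda_i$ such that $\lambda\mapsto t_i$ maps $\Lambda_i$ continuously onto the interval prescribed for $t_i$ in (5.3). Take $\Lambda_1=J_2$.

If $t_i(\Lambda_i)=J_2$, then $t_{i+1}(\Lambda_i)\supset J$ by (5.2). If $t_i(\Lambda_i)=J_q$, then by (5.1) the set $t_{i+1}(\Lambda_i)$ contains $0$ and a number above $0.98\cdot780$, so it contains $J_q$. In both cases a suitable $\Lambda_{i+1}\subset\Lambda_i$ exists. Choosing $\lambda\in\Lambda_{j+l-1}$ with $t_{j+l-1}=200$ proves the claim.

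The last vector has $v_2=580$ and $v_3=191$, which is the limiting form of (4.2) for $z=z_-$. All the sign conditions involved are strict. Hence $z_-$ generates a $(j+l,l)$-cycle for small $\Delta$, and Lemma 3 applies. □

We can now describe the subquadratic orders for each bound on the multiplicities.

**Corollary 1.** *Let $m\ge2$ be any integer. Consider all problems satisfying* (A1) *and* (A2) *in which each root has a multiplicity not exceeding $m$. The set of orders below $2$ of their Newton sequences is*

$$\Big[1+\tfrac1m,\,2\Big)\ \text{ for even }m,\qquad \Big\{1+\tfrac1m\Big\}\cup\Big[1+\tfrac1{m-1},\,2\Big)\ \text{ for odd }m.$$

*Proof.* Lemmas 1 and 2(i) and Theorem 1 exclude all other values. For even $m$, take the basis of this section, $x^*=0$, $d=F(0)$ and

$$h(s)=e^{\pi(s)}(s-1)(s-2+\Delta)^m(s-2)(s-3)^m(s-7+\Delta)(s-7).$$

An interpolating polynomial $\pi$ lets us prescribe the six numbers $c_z$ freely. Choose $c_1=c_{7-\Delta}=\Delta$, $c_2=1$, $c_7=\beta$, and the ratio in (B2) for $\lambda=2000$. Theorem 3 then gives the interval.

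For odd $m$, use this example with $m-1$ in place of $m$. The isolated value comes from Theorem 1 with $B=1$, $h(s)=s^m$ on $[-1,1]$ and $x^*=0$. □

## 6. Applications

### 6.1. Option pricing problem

In the problem of [11] and [8, Section 6.2], the knots $0<a=s_1<\dots<s_{n+2}=b$ are strikes. The function $B_i$ is the hat function on $[s_i,s_{i+2}]$ with peak at $s_{i+1}$ and integral one. The vector $d$ consists of second divided differences of the prices, so strictly convex data have $d>0$. The prior is

$$h(s)=\frac Cs\exp\Big(-\frac{(\log s-\nu)^2}{2\varsigma^2}\Big),\qquad C,\varsigma>0.$$

With $y:=1+(\log s-\nu)/\varsigma^2$ we have $h''=(y^2+y-\varsigma^{-2})h/s^2$. So $h$ has two inflection points, and $h'''\ne0$ at both. Let $\iota$ be the larger one; then $h'''(\iota)>0$.

Call a problem with solution $x^*$ *admissible* if $d>0$ and $u$ does not vanish at a knot that is an inflection point. In all the examples below, no knot is an inflection point.

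**Theorem 5.** *Fix any lognormal prior. The set of orders below $2$ of Newton sequences for admissible problems is $\{4/3\}\cup[3/2,2)$. More precisely:*

(i) *In an admissible problem, every Newton sequence has order $4/3$ or satisfies $\|\xi^{k+1}\|=O(\|\xi^k\|^{3/2})$. The order $4/3$ occurs exactly when $u$ has a triple root, and its starting points then have density one at $x^*$. Admissible problems with a triple root exist.*

(ii) *There is an admissible problem with nine equally spaced strikes for which the conclusions of Theorem 3 hold with $q=3/2$.*

(iii) *For every rational $\theta\in(0,1)$, the order $2(3/4)^\theta$ is stable for some admissible problem with nine equally spaced strikes.*

(iv) *For $\theta=1/r$ with $r\ge2$ an integer, the problem in* (iii) *can be chosen with one double root and all other roots simple.*

*Proof.* (i) On each knot interval $g(x,\cdot)$ is analytic and not identically zero. Also $u=h>0$ at $a$ and $b$. So (A1) holds.

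If $v^TM_*v=0$, then $v(\cdot)$ vanishes on $\{u>0\}$. Since $d_i>0$, this set contains an open interval in the support of $B_i$, and therefore $v_i=0$. Thus (A2) holds with $\eta=(1,\dots,1)^T$.

Between knots we have $u''=h''$. By one-sided Taylor expansions, a root that is not an inflection point has growth exponent $2$. A root at an inflection point is not a knot, so it has multiplicity $1$ or $3$. Theorem 1 therefore applies with $m=3$.

For an example, take $n=2$ and $s_2<\iota<s_3$, with no knot at an inflection point. Choose $x^*$ so that $-x^{*T}B$ equals the tangent to $h$ at $\iota$ on $[s_2,s_3]$. Then $\iota$ is a triple root, and $d:=F(x^*)>0$.

(ii) and (iii). By Theorems 3 and 4, it suffices to construct, after rescaling, a family of any given type $\lambda>780$. Define $\gamma\in(8/3,3)$ by

$$\Big(\frac{\gamma-2}{3-\gamma}\Big)^{1/2}=\frac\lambda{209}\Big(\frac{780}{209}\Big)^{3/2}. \tag{6.1}$$

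This is possible because the right-hand side exceeds $\sqrt2$.

Substitute $s=\iota+\Delta(\sigma-\gamma)$ and place the strikes at $\sigma=0,1,\dots,8$. Divide $g$ by $\kappa:=h'''(\iota)\Delta^3/6$, and use the basis of Section 5. By (2.2), this only divides all errors $\xi^k$ by the constant $\Delta\kappa$.

In the new variables, $u''\to6(\sigma-\gamma)$ uniformly between knots, so $|u''|\le33$ for small $\Delta$. The end values $u(0)$ and $u(8)$ tend to $+\infty$. The values $u(1),\dots,u(7)$ may be chosen freely; they determine $x^*$ and $d:=F(x^*)$.

On $[1,2]$ let $u$ be the rescaled prior minus its tangent at $z_-:=2-\Delta$. On $[3,4]$ let it be the rescaled prior minus its tangent at $z_+:=3+\Delta$. Put

$$D:=(3\gamma-7)/\beta>10^7,\qquad u(5)=u(6):=D+20-3\gamma,\qquad u(7):=-\Delta .$$

We examine the roots for small $\Delta$.

*The intervals $[1,2]$ and $[3,4]$.* The function $u$ is strictly concave on the first and strictly convex on the second. So it is negative on the first and positive on the second, except for the double roots $z_\pm$. We have $\alpha_{z_-}\to3(2-\gamma)$ and $\alpha_{z_+}\to3(3-\gamma)$. Hence (6.1) gives the ratio in (B2).

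*The interval $[2,3]$.* Here $u(2)<0<u(3)$, and both values tend to zero. Thus $u$ converges in $C^2$ to

$$(\sigma-2)(\sigma-3)(\sigma-3\gamma+5).$$

This cubic is positive on $(2,3)$. Its slope is $3\gamma-7>0$ at $2$ and $8-3\gamma<0$ at $3$. So $u$ has exactly one root in the interval. It is simple, it tends to $2$, and its $c_z$ tends to $c:=1/(2(3\gamma-7))$.

*The interval $[4,7]$.* Since $D>10^7$ and $|u''|\le33$, the function $u$ is increasing on $[4,5]$, positive on $[5,6]$ and decreasing on $[6,7]$. Moreover,

$$u'(7-)=u(7)-u(6)+\int_6^7(\sigma-6)u''(\sigma)\,d\sigma\to-D .$$

So there is exactly one root. It is simple, it tends to $7$, and $c_z\to1/(2D)=c\beta$.

*The intervals $[0,1]$ and $[7,8]$.* Here $|u'|\to\infty$ uniformly, while $u(1)$ and $u(7)$ are negative and bounded. Each interval contains one simple root. These roots tend to $1$ and $7$, and their $c_z$ tend to zero.

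This proves (B1)–(B3). Each $B_i$ is positive on part of $\{u>0\}$, so $d>0$. No knot is an inflection point, so the problems are admissible.

(iv) Take a point $\bar s$ with $h''(\bar s)>0$. Rescale as above, now with $s=\bar s+\Delta\sigma$ and $\kappa:=h''(\bar s)\Delta^2/2$, so that $u''\to2$. On $[3,4]$ let $u$ have a double root at $z=7/2$. For constants $D_1,D_7\ge1$ put

$$u(1)=u(7):=-\Delta,\qquad u(2):=1+D_1,\qquad u(5)=u(6):=1+D_7 .$$

For small $\Delta$, $u$ is positive on $[2,6]\setminus\{z\}$. The intervals $[1,2]$ and $[6,7]$ each contain one simple root. These tend to $1$ and $7$, with slopes tending to $D_1$ and $-D_7$. The two outer intervals behave as before. The problems are admissible, and $6M_*$ tends to the tridiagonal matrix with diagonal entries $4$ and off-diagonal entries $1$.

The first and last columns of the inverse of this matrix are the same positive multiple of

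$$Y:=(2911,-780,209,-56,15,-4,1)^T$$

and of its reversal $Y'$. Up to a positive factor, $\Psi(v)$ therefore tends to $v_1^2Y+\mu v_7^2Y'$, where $\mu:=D_1/D_7$ is an arbitrary positive number.

We have $Y(z)=153/2$ and $Y'(z)=-41/2$. Put $\tau:=153/41$. In the limit, $Y+tY'$ is fast for $0<t<\tau$ and slow for $t>\tau$. By the symmetry of $M_*^{-1}$, the ratio $V_z(7)/V_z(1)$ tends to $-1/\tau$. So $v^1=V_z$ is fast. Up to and including the first slow vector, the limiting direction of $v^i$, $i\geq2$, is that of $Y+t_iY'$, where

$$t_2=\frac\mu{\tau^2},\qquad t_{i+1}=\mu\Big(\frac{1+2911t_i}{2911+t_i}\Big)^2 .$$

Each $t_i$ increases continuously and strictly from $0$ to $\infty$ with $\mu$. Let $\mu_i$ solve $t_i=\tau$. At $\mu_2=\tau^3$ we have $t_3>\tau$, so $\mu_3<\mu_2$.

Suppose that $i\ge3$ and $\mu_i<\mu_2$. At $\mu=\mu_i$ we then have $t_2<\tau=t_i$. The recursion is given by a strictly increasing map, so the sequence is strictly increasing and $t_{i+1}>\tau$. Hence $\mu_{i+1}<\mu_i$, and by induction $\mu_2>\mu_3>\cdots$.

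Choose $\mu\in(\mu_r,\mu_{r-1})$, where $\mu_1:=\infty$. Then $t_i<\tau$ for $2\le i<r$, and $t_r>\tau$. These strict inequalities give the hypothesis of Theorem 2(i) for small $\Delta$. □

The damped method [8, Algorithm 10] replaces $M(x^k)$ by $M(x^k)+\|F(x^k)-d\|I$. It adds an Armijo search, with constant below $\frac12$, on

$$L(x):=\tfrac12\int_a^b[g(x,s)]_+^2\,ds-d^Tx.$$

**Proposition 1.** *Theorem 5 also holds for the damped method with zero stopping tolerance.*

*Proof.* Near $x^*$ the function $L$ is $C^2$, with gradient $F-d$ and positive definite Hessian $M$. For the search direction $e$, Taylor's formula gives $L(x+e)-L(x)=(\frac12+o(1))\nabla L(x)^Te$ as $x\to x^*$. So unit steps are accepted near $x^*$.

With $\varepsilon:=\|F(x)-d\|$ and $M=M(x)$, the new error is the continuous function

$$(M+\varepsilon I)^{-1}\big(MT(\xi)+\varepsilon\xi\big)=T(\xi)+\|M_*\xi\|M_*^{-1}\xi+o(\|\xi\|^2).$$

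The added terms do not affect (3.1) or (3.3), so Theorem 1 remains valid.

In the rescaled examples, (4.1) holds with $\Phi$ unchanged and with $\Delta\kappa\|M_*v\|M_*^{-1}v$ added to $\Psi(v)$. This term vanishes as $\Delta\to0$, so the limiting maps are the same. Lemma 3 and Theorems 3 and 4 use only (4.1), the form of $\Phi$, continuity and these limits. In part (iv), Lemma 3 gives the stable order. □

### 6.2. Spectral estimation

In $L^2$ spectral estimation, $h=0$, the interval is a period, and

$$B(s)=(1,\cos s,\sin s,\dots,\cos Ns,\sin Ns)^T.$$

A root can have multiplicity $2N$, which corresponds to the order $1+\frac1{2N}$ of [12]. Such a root turns out to cause finite termination.

**Theorem 6.** *Let $N\ge2$ and $d=F(x^*)\ne0$. Every Newton sequence satisfies*

$$\|\xi^{k+1}\|=O\big(\|\xi^k\|^{1+1/(2N-1)}\big).$$

*For some $d$, the order equals $1+\frac1{2N-1}$ on a set of starting points with density one at $x^*$.*

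*Proof.* The trigonometric polynomial $u$ is positive somewhere. Shift the period so that $u(a)\ne0$. Then (A1) and (A2) hold, with $\eta(s)\equiv1$. The multiplicities of the roots sum to at most $2N$. If all are at most $2N-1$, then Lemmas 1 and 2(i) give the estimate.

Otherwise there is only one root $z$, and it has multiplicity $2N$. Hence $u\ge0$ and $\alpha_z>0$. By Lemma 1, for small $\xi$ the vector $T(\xi)$ is zero or has a direction close to that of $V_z$. Since $V_z(z)>0$, Lemmas 1 and 2(iii) give $T(T(\xi))=0$. So every Newton sequence terminates.

For sharpness, take $u(s)=\sin s\,(1-\cos s)^{N-1}$. It has one root of multiplicity $2N-1$ and one simple root, so Theorem 1 applies. □
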